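# The Computational Power of a Single Feedback Synapse

Claude

*Autonomous unpublished manuscript*

**Maass, Joshi and Sontag showed that feedback can make a fading-memory circuit a universal analog computer. Their feedback is an arbitrary function of the whole circuit state, and their circuit has to be feedback linearizable. We determine what is possible when the feedback is one memoryless function of one variable: the transfer curve of a synapse between two different neurons. For generic smooth circuits of $n\ge3$ neurons with negative divergence there are only two possibilities. Either no transfer curve makes the circuit oscillate, or suitable curves make its return map approximate any smooth, invertible, orientation-preserving dynamics on a ball of dimension $n-2$. This dimension is optimal. In the second case the circuit also approximates, with a constant slowdown, any differential equation of that dimension driven by a bounded Lipschitz scalar input. For $n\ge4$ it emulates any finite state machine for unlimited time under sufficiently small bounded noise. For almost all stable linear circuits with a given strongly connected wiring diagram, the second case occurs exactly when the frequency response is real at some positive frequency. The same test is sufficient for nonlinear circuits with such a linearization.**

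## Author Summary

How much of a circuit has to be programmable for it to serve as a general-purpose computer? We prove that in a generic dissipative circuit one synapse is enough, provided that this synapse can make the circuit oscillate. The oscillation serves as a clock, and small deviations from it hold the data. The program is written into the synapse's response to the peaks of the oscillation. The resulting computations are approximate and slow, and they require a finely shaped response curve.

## Introduction

A central question about recurrent circuits is how much computational power a few adjustable feedback connections can add to an otherwise given system. Maass, Joshi and Sontag [1] proved that a feedback linearizable circuit with $n$ state variables can simulate any $n$th order differential equation, if it receives a suitable feedback $K(x_1,\dots,x_n,u)$. They also proposed that feedback in genetic networks be studied from this perspective.

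In their construction the feedback reads every state variable, cancels the dynamics of the circuit, and evaluates the right-hand side of the simulated equation. It is therefore as complex as that equation. Trained feedback in reservoir computing likewise reads the whole state [2,3]. A synapse or a promoter, in contrast, responds to a single signal. This article asks whether universality survives when $K$ is a function of a single signal.

A linear circuit with such a feedback is a Lur'e system. Frequency conditions that force these systems to converge go back to Popov (see [4,5]). Particular examples are chaotic, such as Chua's circuit [6] and some non-monotone cyclic systems [7], and harmonic balance gives heuristic predictions of chaos [8]. The theorems known to us that realize *arbitrary* dynamics use far more freedom. They design the entire network [9,10], design the spatially dependent terms of a partial differential equation [11], or perturb a map in all of its variables [12].

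We show that, generically, a given dissipative circuit becomes universal through one function of one variable as soon as some such function makes it oscillate. No delay, external clock or additional state variable is used. For almost all stable linear circuits, the classical frequency condition for convergence turns out to be the only obstruction to universality. The theorems are stated in Results and proved in Materials and Methods.

## Results

We consider a fixed circuit with state $x\in\mathbb R^n$, $n\ge3$, and a smooth vector field $f$. A synapse with smooth transfer curve $K:\mathbb R\to\mathbb R$ leads from neuron $n$ to neuron 1. Neuron 1 also receives a scalar input $u$ with gain $\gamma$:

$$x'=f(x)+b\,\big[K(y)+\gamma u(t)\big],\qquad y=cx. \tag{1}$$

Here $b$ is the first unit vector and $cx=x_n$. The two neurons are different, so $cb=0$.

### Theoretical Analysis

We call the circuit **universal in dimension $d$** if the following holds. Let $B\subset\mathbb R^d$ be a closed ball, let $\Phi:B\to\mathbb R^d$ be a smooth orientation-preserving embedding, and let $r\ge1$ and $\varepsilon>0$. Then there are a curve $K$, an integer $N$, and a local cross-section with affine coordinates $(z,w)\in\mathbb R^d\times\mathbb R^{n-1-d}$, such that for $u=0$ the $N$th return map is $\varepsilon$-close in $C^r$ to

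$$(z,w)\mapsto(\Phi(z),0)\qquad\text{on }\{z\in B,\ |w|\le1\}.$$

Thus an affine readout $z$ follows the prescribed dynamics, and the remaining directions are strongly contracted. By invariant manifold theory [13], hyperbolic attractors of $\Phi$ give rise to attractors of the circuit.

A **regular oscillation** is a periodic orbit of Equation 1, with $u=0$, that contracts volume and satisfies the open nondegeneracy conditions (R1)–(R4) of Materials and Methods. It need not be stable.

**Theorem 1.** *Suppose that some curve $K_0$ produces a regular oscillation, and let $d=n-2$.*

*(a) The circuit is universal in dimension $d$.*

*(b) Let $g:\mathbb R^d\times\mathbb R\to\mathbb R^d$ be smooth, let $B\subset\mathbb R^d$ be a closed ball, and let $\varepsilon>0$. There are $K$, $N$, a cross-section as above, a gain $\gamma>0$, a slowdown $S$ and a noise bound $\delta>0$ with the following property. Start at any point with $z\in B$ and $|w|\le1$. Apply $u(t)=U(t/S)$, where $U$ is 1-Lipschitz and $|U|\le1$. Add to Equation 1 any measurable disturbance of amplitude at most $\delta$. Record $z$ at every $N$th return, and let $Z(s)$ be the polygon through the records in the slow time $s=t/S$. Then the records are at most $\varepsilon$ apart in $s$, and*

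$$|Z'(s)-g(Z(s),U(s))|\le\varepsilon \tag{2}$$

*almost everywhere, for as long as $Z$ stays in $B$.*

*In both parts, $K$ can be chosen equal to $K_0$ outside an interval of length $\varepsilon$, and within $\varepsilon$ of $K_0$ on that interval.*

The **proof** has three steps.

1. The signal $y$ lingers near its peak. A change of $K$ of height $\sqrt\rho$, on an interval of length about $\rho$ around the peak value, therefore gives neuron 1 a kick of size about $\rho$ in each cycle. By solving an Abel equation we make this kick any desired function of the peak height. The square-root scaling is familiar from grazing impacts [14].
2. We let the circuit run through a cycle of $N$ slightly different peak heights. Each cycle then uses its own piece of $K$, so that one function stores a sequence of $N$ instructions. Maiorov and Pinkus [15] used separate pieces of one function in a similar way for static approximation.
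3. Each instruction reads one coordinate and changes another, but the circuit mixes the coordinates between instructions. We show that sequences of linear instructions produce every linear map with the appropriate determinant. This step is related to pole assignment by periodic output feedback [16], and it uses ideas from the theory of open semigroups in Lie groups [17]. Nonlinear dynamics is then assembled from shears, in the spirit of [12,18].

For generic circuits, the hypothesis of Theorem 1 is also necessary.

**Theorem 2.** *Among smooth vector fields $f$ on $\mathbb R^n$, $n\ge3$, with $\operatorname{div}f<0$, there is an open and dense set (in the Whitney $C^\infty$ topology) on which the following are equivalent:*

*(i) some $K$ produces a nonconstant periodic orbit;*

*(ii) some $K$ produces a regular oscillation;*

*(iii) the circuit is universal in dimension $n-2$.*

*No circuit with $\operatorname{div}f<0$ is universal in dimension $n-1$.*

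### Applications to Neural Circuits and Genetic Networks

Models of biological circuits have a prescribed wiring diagram, so genericity among all vector fields does not apply to them. The next result respects the wiring. For a matrix $A$ put $H(s)=c(sI-A)^{-1}b$. We call $A$ stable if all its eigenvalues have negative real part.

**Theorem 3.** *Fix a directed graph on $n\ge3$ neurons that is strongly connected once the edge $n\to1$ is included. Consider the stable matrices $A$ whose off-diagonal entries $A_{pq}$ vanish unless $q\to p$ is an edge. For Lebesgue-almost every such $A$ the following holds.*

*(a) Suppose that $H(i\omega)$ is real for some $\omega>0$. Then the circuit $f(x)=Ax$ has a regular oscillation for a suitable $K_0$, and so does every smooth circuit that has an equilibrium with Jacobian $A$. Hence Theorem 1 applies. Such an $\omega$ exists whenever the graph has no edge $1\to n$.*

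*(b) Otherwise, for every $K$ and every constant input, all bounded trajectories of the circuit $f(x)=Ax$ approach the set of equilibria.*

Part (a) applies to rate networks, with any smooth activation function, through their Jacobian at a stable resting state. Lemma 10 gives explicit conditions that can be checked for an individual matrix. For example, they hold for the five-stage Goodwin model of a gene that regulates itself through a cascade of products,

$$x_1'=-x_1+K(x_5)+\gamma u,\qquad x_p'=-x_p+x_{p-1}\quad(p=2,\dots,5). \tag{3}$$

The regulation function $K$ alone thus makes this system universal in dimension 3.

The bound in Equation 2 holds for all time, so it also yields nonfading digital memory. We encode two input letters by pulses. In a pulse, $U$ moves monotonically from $0$ to $+1$ or $-1$, stays there for at least one unit of slow time, and returns monotonically to $0$. A pause of at least one unit follows.

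**Corollary 4.** *Let $n\ge4$, and suppose that some $K_0$ produces a regular oscillation. For every finite state machine with two input letters, the data in Theorem 1(b) and the starting point can be chosen so that, at the end of every pause, $Z_1$ is within $1/4$ of the number of the machine's current state. This holds for every 1-Lipschitz sequence of pulses and every disturbance of amplitude at most $\delta$.*

## Discussion

Universality through feedback does not require access to the state of the circuit, a special circuit structure, or a feedback unit that computes a function of many variables. The fixed dynamics of a generic circuit can do the work of combining variables. Theorems 2 and 3 also show that generically there are no intermediate levels of power: a synapse that can induce an oscillation already attains the largest dimension that volume contraction permits.

Several restrictions in these results cannot be removed.

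- **The curve must be allowed to be non-monotone.** If $K'$ has a fixed strict sign, Equation 3 is a monotone cyclic feedback system and obeys the Poincaré–Bendixson theorem [19].
- **The synapse must join different neurons.** An oscillating monotone ring remains a monotone cyclic feedback system under any self-feedback.
- **Some slowdown is unavoidable.** In a stable linear circuit, no $K$ produces a periodic orbit whose angular frequency exceeds the largest zero of $\operatorname{Im}H(i\omega)$.
- **Theorem 3 has exceptional matrices.** The analogue of Equation 3 with an even number $n\ge4$ of identical stages can oscillate, but it is not universal in dimension $n-2$.

The last two statements are proved at the end of Materials and Methods.

Unlike the simulation in [1], ours is approximate, and we make no claim about Turing machines with unbounded tape. The constructed curves are steep, and the admissible noise and the set of admissible initial states are small. How the computational power depends on a bound for $|K'|$, and whether suitable curves can be learned, remain open.

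## Materials and Methods

### Definitions and proof of Theorem 1

*Regular oscillations.* Let $x^0(t)$ be a nonconstant periodic orbit of $F(x)=f(x)+bK_0(cx)$, with minimal period $T$. Put $y^0=cx^0$, and let $\Psi(t,s)$ be the transition matrix of the linearization along $x^0$. The first condition is:

**(R1)** $y^0$ attains its maximum only at $t=0$ modulo $T$, and $(y^0)''(0)=-2a<0$.

Let $V=\mathbb R^n/\mathbb R\,(x^0)'(0)$ and $m=\dim V=n-1$. The matrix $\Psi(T,0)$ induces a map $M$ on $V$, with eigenvalues $\mu_1,\dots,\mu_m$ and determinant $\Delta>0$. Since $(y^0)'(0)=0$, the functional $c$ descends to $V$. We also write $b$ for the class of $b$ in $V$. The remaining conditions are:

**(R2)** $\Delta<1$, no $\mu_p$ equals 1, and the ratios $\mu_p/\mu_q$ with $p\ne q$ are pairwise different.

**(R3)** In an eigenbasis of $M$, all coordinates of $b$ and of $c$ are nonzero.

**(R4)** $c\bar\xi\ne0$, where $\bar\xi=(I-M)^{-1}\int_0^T\Psi(T,t)b\,dt\in V$.

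By (R2) the eigenvalues are distinct, so an eigenbasis exists. The number $c\bar\xi$ is the derivative of the peak height of the orbit with respect to a constant added to $K_0$. Since 1 is not an eigenvalue of $M$, a regular oscillation persists, and stays regular, under small smooth perturbations of $F$.

*Feedback concentrated at the peak.* For smooth $\varphi:\mathbb R\to\mathbb R$, the **step with kick $\varphi$** is the map of $V$ given by

$$\xi\ \mapsto\ M\big(\xi+b\,\varphi(c\xi)\big)+\int_0^T\Psi(T,t)\,b\,u(t)\,dt. \tag{4}$$

**Lemma 5.** *Fix $\varphi$ and a compact set $Q\subset V$. For small $\rho>0$ there are a curve $K_\rho$ and a cross-section with affine coordinate $\xi\in V$ such that, with $\gamma=\rho$, the return map converges on $Q$ to Equation 4 as $\rho\to0$. The return time converges to $T$. The convergence holds in every $C^r$ for $u=0$, and it is uniform over inputs $|u|\le1$ and disturbances of amplitude at most $\rho^2$. The function $K_\rho-K_0$ has size $O(\sqrt\rho)$ and is supported in an interval of length $O(\rho)$.*

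**Proof.** We may assume that $\varphi$ has compact support. For smooth $\kappa$ that vanishes near $-\infty$, put

$$(\mathcal A\kappa)(s)=\int_{\mathbb R}\kappa(s-a\tau^2)\,d\tau .$$

Polar coordinates give $(\mathcal A^2\kappa)(s)=(\pi/a)\int_{-\infty}^s\kappa$. Hence $\kappa=(a/\pi)\mathcal A\varphi'$ is smooth, vanishes near $-\infty$, and satisfies $\mathcal A\kappa=\varphi$. The value $(\mathcal A\kappa)(s)$ depends only on $\kappa$ to the left of $s$. We can therefore cut $\kappa$ off on the right, so that it has compact support and $\mathcal A\kappa=\varphi$ still holds near $c(Q)$.

Put $\sigma=\sqrt\rho$ and

$$K_\rho(y)=K_0(y)+\sigma\,\kappa\big((y-y^0(0))/\rho\big).$$

With $x=x^0(t)+\rho\xi$, where for the moment $\xi\in\mathbb R^n$, Equation 1 becomes

$$\xi'=F_\rho(t,\xi)+bu+\sigma^{-1}b\,\kappa\Big(c\xi+\frac{y^0(t)-y^0(0)}{\sigma^2}\Big). \tag{5}$$

Here $F_\rho=[F(x^0+\rho\xi)-F(x^0)]/\rho$ extends smoothly to $\rho=0$, where it is the linearization of $F$.

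Given a bound on $|\xi|$, (R1) provides an $L$ such that, for small $\sigma$, the last term of Equation 5 vanishes for $(L-1)\sigma\le t\le T-(L-1)\sigma$. We take a bound that strictly exceeds the size of the limiting solutions found below. By continuous dependence it remains valid for small $\sigma$. As cross-section we take a small piece of $x^0(-L\sigma)+\Pi$, where $\Pi\cong V$ is a fixed hyperplane transverse to $(x^0)'(0)$.

For $|t|\le L\sigma$ put $t=\sigma\tau$. Then

$$\frac{d\xi}{d\tau}=\sigma\,(F_\rho+bu)+b\,\kappa\Big(c\xi+\frac{y^0(\sigma\tau)-y^0(0)}{\sigma^2}\Big).$$

For $u=0$ the right side is smooth in $(\sigma,\tau,\xi)$ up to $\sigma=0$, where it equals $b\,\kappa(c\xi-a\tau^2)$. Since $cb=0$, the limiting equation keeps $c\xi$ constant. It therefore maps $\xi$ to $\xi+b(\mathcal A\kappa)(c\xi)=\xi+b\varphi(c\xi)$.

On $[L\sigma,T-L\sigma]$ we have $\xi'=F_\rho+bu$, whose limit is the linearized equation with input. A final time correction of size $O(\rho)$ brings the trajectory to the section. In the limit this correction is the projection along $(x^0)'(0)$.

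For $u=0$ these three maps are smooth in $(\sigma,\xi)$ up to $\sigma=0$, which gives convergence in $C^r$. Gronwall's inequality on each of the two time intervals gives uniformity in $u$. It also covers the disturbance, which contributes at most $\rho$ to Equation 5. ∎

*Many kicks in one function.* A **word** of length $N$ is a composition of $N$ steps with arbitrary kicks $\varphi_0,\dots,\varphi_{N-1}$. Each step receives its own segment of the input.

**Lemma 6.** *Let $N$ be sufficiently large. For every word of length $N$ and every compact set of initial states there is a single kick $\varphi$ such that, after a translation of the coordinate $\xi$, $N$ steps with kick $\varphi$ coincide with the word on that set, for all inputs $|u|\le1$.*

**Proof.** By (R3), the rational function $c(\zeta I-M)^{-1}Mb$ of $\zeta$ is not identically zero. For large $N$, the vector $v=(\zeta I-M)^{-1}Mb$ is therefore defined at $\zeta=e^{2\pi i/N}$, and $cv\ne0$. For $\alpha\in\mathbb C$ put

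$$\xi_l=\operatorname{Re}(\alpha\zeta^lv),\qquad h_l=\operatorname{Re}(\alpha\zeta^l).$$

Then $\xi_{l+1}=M(\xi_l+bh_l)$ and $\xi_N=\xi_0$. For generic $\alpha$ the numbers $c\xi_0,\dots,c\xi_{N-1}$ are distinct.

Let $J$ strictly bound the absolute values of all arguments at which the word evaluates its kicks. Scale $\alpha$ so that the intervals $c\xi_l+[-J,J]$ are disjoint. Choose a smooth $\varphi$ with

$$\varphi(c\xi_l+s)=h_l+\varphi_l(s)\qquad(|s|\le J,\ 0\le l<N).$$

Under the step with kick $\varphi$, the deviation from $\xi_l$ evolves by the step with kick $\varphi_l$. ∎

By Lemmas 5 and 6, every sufficiently long word is approximated by an $N$th return map of the circuit. It remains to find out what words can do.

*Linear words.* A word is **linear** if all its kicks have the form $\varphi_l(s)=k_ls$. Put $E(k)=I+kbc$. Since $cb=0$, these matrices form a one-parameter subgroup of $SL(V)$. The linear part of a linear word is a product of matrices $ME(k_l)$.

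**Lemma 7.** *There is an $N_1$ such that every linear map of $V$ with determinant $\Delta^{N_1}$ is the linear part of a linear word of length $N_1$.*

**Proof.** Let $\bar M=\Delta^{-1/m}M$. Let $\Sigma\subset SL(V)$ be the semigroup generated by the matrices $\bar ME(k)$, and let $\Sigma^\circ$ be its interior. Both $\Sigma$ and $\Sigma^\circ$ are semigroups, and both are invariant under right multiplication by $E(k)$.

*Step 1: $\Sigma^\circ$ is nonempty.* Products of length $N$ have the form $\bar M^NE_{N-1}(k_{N-1})\cdots E_0(k_0)$, where $E_l(k)=M^{-l}E(k)M^l$. The Zariski closures of the sets $\{E_{N-1}(k_{N-1})\cdots E_0(k_0)\}$ are irreducible and increase with $N$. They are therefore equal to one variety $\mathcal Z$ for all large $N$.

The subgroup of $SL(V)$ that preserves $\mathcal Z$ under left multiplication contains $E_l(k)$ for all large $l$. Its Lie algebra thus contains $M^{-l}bcM^l$ for these $l$. In an eigenbasis this matrix has entries $b_pc_q(\mu_q/\mu_p)^l$. By (R2), (R3) and the Vandermonde determinant, the complex span of these matrices contains every off-diagonal matrix unit. The subgroup is therefore $SL(V)$, and so is $\mathcal Z$. A Zariski dense semialgebraic subset of $SL(V)$ has interior points.

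*Step 2: removal of triangular factors.* Perturb an element of $\Sigma^\circ$ so that its eigenvalues are distinct and their arguments are rational multiples of $\pi$. Take a suitable power and perturb again. This gives $G\in\Sigma^\circ$ with distinct positive eigenvalues. We use a basis in which $G$ is diagonal with decreasing entries.

Every $X\in SL(V)$ has a Bruhat decomposition $X=LPR$. Here $L$ is lower unitriangular, $R$ is upper unitriangular, and $P$ is monomial (it has one nonzero entry in each row and column). The matrices $L_l=G^lLG^{-l}$ and $R_l=G^{-l}RG^l$ tend to $I$. So if $X\in\Sigma^\circ$ and $l$ is large, then

$$(GL_l^{-1})\,(G^lXG^l)\,(R_l^{-1}G)=G^{l+1}PG^{l+1}\in\Sigma^\circ .$$

This is a monomial matrix with the same permutation as $P$.

*Step 3: $\Sigma=SL(V)$.* For $X,Y\in SL(V)$, the leading principal minors of $XE(k)Y$ of orders $p=1,\dots,m-1$ are affine functions of $k$. The requirement that they be nonconstant and have distinct zeros is Zariski open in $(X,Y)$. It can be met: up to a rescaling of $k$, the matrix $E(k)$ is conjugate in $SL(V)$ to

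$$I+k\,(1,\dots,1)^{\mathsf T}(1,\dots,1,1-m),$$

whose minors are $1+pk$. Hence it is met by some $X,Y\in\Sigma^\circ$.

For each $p<m$, the semigroup $\Sigma^\circ$ thus contains a matrix whose $p$th leading minor vanishes and whose other leading minors do not. Its monomial factor has the same leading minors, so its permutation is the transposition $(p,p+1)$. By Step 2 and multiplication, $\Sigma^\circ$ contains a monomial matrix whose permutation is an $m$-cycle. The $m$th power of this matrix is $\pm I$. Hence $I\in\Sigma^\circ$, and since $SL(V)$ is connected, $\Sigma=SL(V)$.

*Step 4: a common length.* For fixed $X$, the matrices $XE(k)X^{-1}$ are now products of a length independent of $k$. Each one-parameter group of elementary matrices has this form. By Gaussian elimination, $SL(V)$ is the product of a fixed finite sequence of such groups. ∎

**Lemma 8.** *There is an $N_2$ such that, for every linear map $L$ of $V$ with $\det L=\Delta^{N_2}$ and every $v\in V$, some linear word of length $N_2$ acts under every constant input $u$ as $\xi\mapsto L\xi+uv$.*

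**Proof.** Linear words are linear in $(\xi,u)$, so it suffices to consider $u=1$. The step with zero kick is then $S_0(\xi)=\bar\xi+M(\xi-\bar\xi)$. By Lemma 7 there is a word $X$ such that $XS_0^{m+1}$ has linear part $sI$, with $0<s<1$. Let $\xi_*$ be its fixed point.

For $0\le l\le m$, the word $S_0^lXS_0^{m+1-l}$ also has linear part $sI$. Its fixed point is $\bar\xi+M^l(\xi_*-\bar\xi)$. Suppose that $c$ vanished at all these points. Combining them with the coefficients of the characteristic polynomial of $M$ would give $\det(I-M)\,c\bar\xi=0$, contrary to (R2) and (R4).

So there is a linear word $W(\xi)=s\xi+(1-s)\xi_1$ with $c\xi_1\ne0$. We have

$$E(-k)\,W\,E(k)\,\xi=W(\xi)-k(1-s)(c\xi_1)\,b .$$

The word $W_k=WE(-k)WE(k)$ thus has linear part $s^2I$, and its translation runs through a whole line parallel to $b$ as $k$ varies.

Now form $X_mW_{k_m}\cdots X_1W_{k_1}X_0$, where the $X_l$ are words of length $N_1$. Choose $X_1,\dots,X_m$ so that the images of $b$ under the linear parts of $X_m\cdots X_l$, $1\le l\le m$, are independent. Choose $X_0$ to obtain the linear part $L$. Finally choose $k_1,\dots,k_m$ to obtain the translation $v$. ∎

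*Nonlinear words.* Take any linear coordinates $(z,w)\in\mathbb R^d\times\mathbb R$ on $V$. Let $\mathcal W$ be the set of maps $V\times\mathbb R\to V$ that are limits of words under constant input $u$, in $C^\infty$ on compact sets. It is closed under composition in $\xi$.

**Lemma 9.** *For every polynomial map $g:\mathbb R^d\times\mathbb R\to\mathbb R^d$, the set $\mathcal W$ contains a smooth family of maps $(z,w)\mapsto(\Phi_\eta(z,u),0)$ with $\Phi_\eta(z,u)=z+\eta g(z,u)+O(\eta^2)$.*

**Proof.** Lemma 8 provides an **idle word** that acts as $D(z,w)=(z,\Delta^{N_2}w)$. Its powers converge to the projection $\pi(z,w)=(z,0)$, so $\pi\in\mathcal W$.

Let $\ell\neq0$ be a functional on $\mathbb R^d$, let $\beta\in\mathbb R$ and $e\in\mathbb R^d$, and let $\varphi$ be smooth. Since $cb=0$, there is a linear isomorphism $L$ with $cL(z,w)=\ell z$ and $L(0,1)=\lambda b$. The scalar $\lambda$ can be chosen so that $\det L=\Delta^{N_2}$.

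Apply the word $\xi\mapsto L\xi+uv$ with $cv=\beta$, and then the step with kick $\lambda\varphi$. The result is $ML\big(z,\,w+\varphi(\ell z+\beta u)\big)$ plus a term linear in $u$. Another word from Lemma 8 removes this term and replaces $ML$ by the map $(z,w)\mapsto(z+we,\Delta^{2N_2+1}w)$. Composing with $\pi$ on both sides shows that $\mathcal W$ contains

$$(z,w)\mapsto\big(z+e\,\varphi(\ell z+\beta u),\,0\big). \tag{6}$$

The powers of the forms $\ell z+\beta u$ with $\ell\ne0$ span all polynomials. So $g$ is a finite sum $\sum_je_j\varphi_j(\ell_jz+\beta_ju)$. Compose the corresponding maps of Equation 6, with $\eta\varphi_j$ in place of $\varphi$. ∎

*Proof of Theorem 1(a).* An orientation-preserving embedding of a ball is smoothly isotopic to the inclusion. Hence $\Phi$ is the time-one map of a smooth time-dependent vector field. Approximate this field by one that is polynomial in $z$ and piecewise constant in time. Euler's method, with the steps $\Phi_\eta$ of Lemma 9, converges in $C^r$ to its time-one map.

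So $(\Phi(z),0)$ is a $C^r$ limit of words on $B\times[-1,1]$. Appending idle words makes these words as long as we wish. Lemmas 6 and 5 complete the proof. They also give the assertion about $K-K_0$.

*Proof of Theorem 1(b).* It suffices to prove the claim with $\varepsilon$ replaced by $C\varepsilon$, for small $\varepsilon$ and a constant $C$ that depends only on $g$ and $B$. We make the choices in the following order.

First, the idle word is linear in the state and the input. Under a varying input it therefore acts as $D$, up to an error of at most $C_0$ times the oscillation of $u$ during the word. Rescaling all coordinates $(z,w)$ by a common factor leaves $D$ unchanged and makes $C_0\le\varepsilon$.

Second, we apply Lemma 9 in these coordinates to a polynomial approximation of $g$. For every sufficiently small $\eta$ we obtain an **active word** that, under constant inputs $|u|\le1$, is within $\varepsilon\eta$ of $(z+\eta g(z,u),0)$ on $B\times[-1,1]$. Fix such an $\eta\le\varepsilon$ and such a word.

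Third, we append $l$ idle words to the active word. Let $N$ be the total length, and put $S=NT/\eta$. During the whole word the input has total variation at most $\eta$. Since $\|D\|=1$, the idle words together contribute an error of at most $\varepsilon\eta$. During the active word the oscillation of the input tends to 0 as $l\to\infty$. We take $l$ so large that this oscillation causes an error of at most $\varepsilon\eta$, and that Lemma 6 applies.

Finally, we apply Lemmas 6 and 5 with $\rho$ small and $\delta=\rho^2$. Let $(z_k,w_k)$ be the state at the $k$th record, and let $s_k$ be its slow time. If $z_k\in B$ and $|w_k|\le1$, then

$$|z_{k+1}-z_k-\eta g(z_k,U(s_k))|\le4\varepsilon\eta,\qquad |w_{k+1}|\le4\varepsilon\eta,\qquad |s_{k+1}-s_k-\eta|\le\varepsilon\eta .$$

The bound on $w$ is preserved, so these estimates apply again for as long as $z_k\in B$. Along one edge of the polygon, $g(Z,U)$ changes by $O(\eta)$. Equation 2 follows. ∎

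### Proof of Theorem 2

Since $cb=0$, the closed loop has divergence $\operatorname{div}f<0$ for every $K$. It therefore has no repelling periodic orbit. Universality in dimension $n-1$, applied to $\Phi(z)=2z$ on the unit ball, would produce one. This proves the last assertion.

Theorem 1 gives (ii)⇒(iii), and the choice $\Phi(z)=z/2$ gives (iii)⇒(i). The set $\mathcal U$ of fields that satisfy (ii) is open, so the complement of its boundary is open and dense. It remains to show that every $f$ that satisfies (i) lies in the closure of $\mathcal U$.

Let $x^0$ be a periodic orbit of $F=f+bK_0(c\,\cdot)$. We keep $K_0$ fixed and make three arbitrarily small, compactly supported perturbations of $F$. These are perturbations of $f$, and they preserve $\operatorname{div}f<0$.

1. Conjugate $F$ by a diffeomorphism close to the identity. This can move $x^0$ to any nearby parametrized curve. We arrange that (R1) holds and that $(x_2^0)'(0)\ne0$. Then $b$ is not tangent to the orbit at $t=0$, so $b$ and $c$ are both nonzero on $V$.

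2. Add a field that vanishes on the orbit. As in the proof of the Kupka–Smale theorem [20], this can change $M$ into any nearby matrix. A generic choice gives (R2) and (R3). Here $\Delta<1$ follows from Liouville's formula.

3. Conjugate by a diffeomorphism that fixes the orbit pointwise and has derivative $I+\epsilon Q(t)$ along it. Take $Q$ supported in a short time interval that excludes $0$ and on which $b$ is not tangent to the orbit. Then $M$, $b$ and $c$ are unchanged, while the derivative of $c\bar\xi$ with respect to $\epsilon$ is
$$-c(I-M)^{-1}\int_0^T\Psi(T,t)\,Q(t)\,b\,dt .$$
The vector $Q(t)b$ can be prescribed freely on that interval, so this derivative can be made nonzero. This gives (R4). ∎

### Proof of Theorem 3

*An explicit criterion.*

**Lemma 10.** *Let $\operatorname{tr}A<0$, and let $(A,b,c)$ be controllable and observable. Suppose that, for some real $k$, the matrix $A_0=A+kbc$ has eigenvalues $\lambda_1=i\omega$, $\lambda_2=-i\omega$, $\lambda_3,\dots,\lambda_n$, with $\omega>0$, such that:*

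*(L1) the numbers $\mu_p=e^{2\pi\lambda_p/\omega}$, $p\ne2$, have pairwise different ratios $\mu_p/\mu_q$, $p\ne q$;*

*(L2) $\operatorname{Re}(d\lambda_1/dk)\ne0$;*

*(L3) $cA_0^{-1}b\ne0$.*

*Then every smooth circuit that has an equilibrium with Jacobian $A$ has a regular oscillation for some $K_0$.*

**Proof.** By (L1), the eigenvalues of $A_0$ are simple and nonzero, and $\mu_p\ne1$ for $p\ge3$. Let $T=2\pi/\omega$. Let $\varrho=d\lambda_1/dk$, which is the residue of $c(sI-A_0)^{-1}b$ at $i\omega$.

Consider first $f(x)=Ax$, with $\gamma=1$, a small constant input $u$, and

$$K_0(y)=ky+\epsilon\,\theta(y),\qquad \theta(y)=\tfrac43y^3-y .$$

Subtract $-A_0^{-1}bu$ from $x$, and put $\bar y=-cA_0^{-1}bu$. In modal coordinates $\alpha\in\mathbb C$ and $x_\perp\in\mathbb R^{n-2}$ we have

$$y=\bar y+\operatorname{Re}\alpha+cx_\perp,\qquad \alpha'=i\omega\alpha+2\varrho\,\epsilon\,\theta(y),\qquad x_\perp'=A_\perp x_\perp+\epsilon\,b_\perp\theta(y).$$

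On the section where $\alpha$ is real and positive, the return map is

$$\alpha\mapsto\alpha+\epsilon\big[T(\operatorname{Re}\varrho)\,\alpha(\alpha^2+4\bar y^2-1)+O(|x_\perp|+|\epsilon|)\big],\qquad x_\perp\mapsto e^{TA_\perp}x_\perp+O(\epsilon).$$

Divide the first fixed point equation by $\epsilon$. The resulting system has an invertible Jacobian at $\epsilon=\bar y=0$, $\alpha=1$, $x_\perp=0$. By the implicit function theorem there is a periodic orbit that depends smoothly on $(\epsilon,\bar y)$, and for small $\epsilon\neq0$ its return map does not have the eigenvalue 1. Its peak height is $\bar y+\sqrt{1-4\bar y^2}+O(\epsilon)$. Together with (L3) this gives (R4).

The other conditions are open, so it suffices to check them at $\epsilon=u=0$. There $y^0=\cos\omega t$, and $V$ has coordinates $(\operatorname{Re}\alpha,x_\perp)$. We have $M=1\oplus e^{TA_\perp}$ and $\Delta=e^{T\operatorname{tr}A}<1$. The first coordinates of $b$ and $c$ are $2\operatorname{Re}\varrho$ and $1$. Their other coordinates in an eigenbasis are nonzero by controllability and observability.

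For a nonlinear circuit with equilibrium $x_e$, substitute $x=x_e+\nu\tilde x$ and use the curve $\nu K_0((y-cx_e)/\nu)$. As $\nu\to0$, the equation for $\tilde x$ converges smoothly on compact sets to the one just treated. The regular oscillation persists. ∎

*Proof of part (a).* Let $\mathcal P$ be the vector space of matrices supported on the diagonal, the graph, and the edge $n\to1$. We discard four null subsets of $\mathcal P$. Each is a union of lines parallel to $bc$, so it is also null in the subspace $A_{1n}=0$.

1. *Matrices that are not controllable and observable.* These form an algebraic set. It is a proper subset: distinct diagonal entries and a spanning tree directed away from neuron 1 give controllability, and a spanning tree directed towards neuron $n$ likewise gives observability.

2. *Matrices for which the numerator of $H$ has a zero on the imaginary axis.* Adding $tI$ to $A$ shifts all zeros by $t$, so this set is null by Fubini's theorem.

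3. *Matrices for which some $A+kbc$ has eigenvalues $\pm i\omega$ and violates (L1).* A violation means that
$$\lambda_p-\lambda_q-\lambda_{p'}+\lambda_{q'}-\tfrac l2(\lambda_1-\lambda_2)=0$$
for an integer $l$ and two different pairs $(p,q)$, $(p',q')$ of distinct indices other than 2. The left side is a nonzero linear form in the eigenvalues. Its product over all numberings of the eigenvalues is a polynomial on $\mathcal P$ that is nonzero at generic diagonal matrices. The zero set of this polynomial is a union of lines parallel to $I$, and each such line contains only finitely many matrices with an imaginary eigenvalue. The violating matrices thus lie in countably many semialgebraic sets of codimension at least 2. The lines parallel to $bc$ through them form a null set.

4. *Matrices for which some $A+kbc$ has a simple eigenvalue $i\omega$ that violates (L2).* Near such a matrix, $\operatorname{Re}\lambda_1=0$ defines a smooth hypersurface. Condition (L2) fails exactly at the critical points of its projection along $bc$. Sard's theorem applies.

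Let $A$ be a remaining stable matrix, and let $H(i\omega)$ be real. Then $H(i\omega)\ne0$, and for $k=1/H(i\omega)$ the matrix $A_0$ has the eigenvalues $\pm i\omega$. Conditions (L1) and (L2) hold, and (L3) follows from $H(0)\ne0$. So Lemma 10 applies.

If there is no edge $1\to n$, then $cb=cAb=0$, and the numerator of $H$ has degree at most $n-3$. All $n$ poles of $H$ are stable. As $\omega$ runs from $0$ to $\infty$, the argument of $H(i\omega)$ therefore decreases by at least $3\pi/2$. Since $H(0)$ is real, $H(i\omega)$ is real for some $\omega>0$.

*Proof of part (b).* This is a classical argument of Popov type [4,5], and it applies to every stable $A$. Let $x(t)$ be bounded, and put $v=K(y)+\gamma u$. Let $v_\tau$ be the restriction of $v$ to $[0,\tau]$, extended by zero. Let $y_\tau$ be the response of the linear circuit to $v_\tau$ from the zero state.

On $[0,\tau]$ the difference $y'-y_\tau'$ decays exponentially, and $vy'$ is the derivative of a bounded function. Hence $\int v_\tau y_\tau'\,dt$ is bounded uniformly in $\tau$. By Parseval's identity, so is

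$$\int\omega\operatorname{Im}H(i\omega)\,|\hat v_\tau(\omega)|^2\,d\omega .$$

The even rational function $\omega\operatorname{Im}H(i\omega)$ has no real zero other than $0$. It therefore has a constant sign, and its modulus dominates a positive multiple of $|W(i\omega)|^2$, where $W(s)=s^p/(1+s)^{2p}$ and $p$ is large.

So the output of the filter $W$ with input $v$ is square integrable. It is also uniformly continuous, and hence tends to 0. Along every complete trajectory in the $\omega$-limit set this output vanishes identically. There $v^{(p)}=0$ in the sense of distributions, so the bounded function $v$ is constant. Since $A$ is stable, that trajectory is an equilibrium. ∎

### Proof of Corollary 4

We use two registers that are updated in alternation, following Branicky [21]. Number the states of the machine $1,\dots,q$. Choose smooth functions $R,R_+,R_-:\mathbb R\to[1,q]$ such that, within $1/4$ of each state $k$, the function $R$ equals $k$ and $R_\pm$ equals the successor of $k$ under the letter $\pm$.

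Choose smooth functions $\chi_0,\chi_+,\chi_-$ of $U$, with values in $[0,1]$. Let $\chi_0$ be supported in $|U|<1/3$, with $\chi_0(0)=1$. Let $\chi_\pm$ be supported in $\pm U>2/3$, with $\chi_\pm(\pm1)=1$. Define

$$\begin{aligned}
g_1&=\Lambda\big[(1-\chi_0)R(z_1)+\chi_0R(z_2)-z_1\big],\\
g_2&=\Lambda\big[(1-\chi_+-\chi_-)R(z_2)+\chi_+R_+(z_1)+\chi_-R_-(z_1)-z_2\big],
\end{aligned}$$

and $g_p=-\Lambda z_p$ for $p>2$, where $\Lambda$ is large. Apply Theorem 1(b) with $\varepsilon=1$ and a ball whose interior contains the box $[0,q+1]^2\times[-1,1]^{d-2}$. By Equation 2, $Z$ cannot leave this box.

Suppose that $Z_1$ and $Z_2$ are within $1/4$ of $k$ when a pulse begins. Both stay there while $\chi_0>0$, and $Z_1$ stays there while $\chi_0=0$. On the plateau of the pulse, $Z_2$ comes within $1/4$ of the successor $k'$. It remains there as the pulse ends, because all active targets in $g_2$ then equal $k'$. During the pause, $Z_1$ comes within $1/4$ of $k'$. Induction over the pulses proves the claim. ∎

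### Examples and limits

*Equation 3.* Here $H(s)=(s+1)^{-5}$, and we take $\omega=\tan(\pi/5)$. The eigenvalues of $A_0$ are $-1+\sec(\pi/5)\,e^{i\pi l/5}$ for $l=\pm1,\pm3,5$. Their real parts are $0$, $-(5-\sqrt5)/2$ and $-\sqrt5$, and the three gaps between these values are different. The imaginary parts for $l=\pm3$ are $\pm\omega(1+\sqrt5)/2$, which are irrational multiples of $\omega$. This gives (L1). From $(\lambda_1+1)^5=k$ we get $d\lambda_1/dk=(1+i\omega)/(5k)$, which gives (L2). Condition (L3) follows from $H(0)=1$.

*The speed limit.* Consider a $T$-periodic orbit of a stable linear circuit with $u=0$. Let $\hat v_l$ be the Fourier coefficients of $K(y)$, and put $\omega_l=2\pi l/T$. The identity $\int_0^TK(y)y'\,dt=0$ reads

$$\sum_l\omega_l\operatorname{Im}H(i\omega_l)\,|\hat v_l|^2=0 .$$

If $\omega_1$ exceeds every zero of $\operatorname{Im}H(i\omega)$, all coefficients with $l\ne0$ in this sum have the same strict sign. Then $K(y)$ is constant, and the orbit is an equilibrium.

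*Cascades of even length.* For $n$ identical stages the variational equation is $(d/dt+1)^n\psi=K'(y(t))\psi$. The substitution $\psi=e^{-t}\zeta$ gives $\zeta^{(n)}=K'(y(t))\zeta$, which is self-adjoint when $n$ is even. The Floquet multipliers of a $T$-periodic orbit therefore come in pairs with product $e^{-2T}$, and at least $n/2$ of them lie inside the unit circle. Universality in dimension $n-2$, applied to $\Phi(z)=2z$, would give an orbit with only one such multiplier. This is impossible for even $n\ge4$.
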